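# Event-Triggered Nash Equilibrium Seeking in Quadratic Duopoly Games: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Rodrigues, Oliveira, Krstić and Başar on event-triggered Nash equilibrium seeking makes three claims: exponential stability of an average loop, an $\mathcal O(a+1/\omega)$ residual for the actual loop, and a positive time between events. The theorem cannot be proved as printed. The third claim is false, and the second can fail when the trigger is restarted after its Zeno times. We prove all three claims after one change: the triggering inequality is tested only at four instants of each player's dither cycle. The actual loop then becomes a periodic sampler. The hypotheses are the original ones, including the bound on the thresholds used in the original proof. For the unchanged trigger, the same argument proves the first claim and, for sufficiently small thresholds, the second with an additional term. The proof treats one dither period as one perturbed Euler step and needs no averaging theorem.

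## I. INTRODUCTION

Extremum seeking allows the players of a noncooperative game to approach a Nash equilibrium while measuring only their own payoffs [3]. Event-triggered control refreshes a held signal only when its error exceeds a threshold [4]. Rodrigues, Oliveira, Krstić and Başar combined the two for quadratic duopoly games [1], and later for $N$ players [2]. For dither amplitude $a$ and large frequency $\omega$, Theorem 1 of [1] asserts that:

- **(A)** the average loop is locally exponentially stable;
- **(B)** the actual loop satisfies $\|\theta(t)-\theta^*\|\le \bar M_\theta e^{-mt}+\mathcal O(a+1/\omega)$, where the proof takes $\bar M_\theta$ proportional to $\|\theta(0)-\theta^*\|$;
- **(C)** the times between events have a positive lower bound.

The arguments in [1], [2] use time scaling, a Lyapunov function, Plotnikov's averaging theorem for differential inclusions, and a Riccati comparison.

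The closest later works are [5], [6], which treat a single quadratic map rather than a game. They note that a purely relative trigger can accumulate events at the zeros of the gradient estimate, and they add an offset to the threshold. They replace averaging theorems by a change of variables, persistence of excitation, a Lyapunov inequality over one period, and a small-gain argument. Their results require a definite symmetric Hessian, a scalar gain and initial errors of order at most $a$, and their residual depends on the threshold. A different event-triggered design is analyzed by hybrid averaging in [7]. Zeno behavior of decentralized relative triggers is also known outside extremum seeking [8], [9].

This note shows that (C) is false for the trigger of [1], even in the average loop, and that restarting the trigger does not save (B). We therefore prove a corrected theorem, not the printed one. For the unchanged trigger it gives (A) globally, and a weaker form of (B). When the same inequality is tested at suitable discrete instants, it gives (A), (B) and (C) in full, on any prescribed ball of initial conditions. The proof rests on one trigonometric mean and one expansion of a square.

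Several ingredients are borrowed. Testing at discrete instants is the idea of periodic event-triggered control [10], applied to extremum seeking in [11]. Absorbing a relative error in a Lyapunov margin follows [4]. Working one period at a time is classical in averaging [12] and is also done in [5], [6]. The sampled gradient estimate is essentially a central difference, as in [13].

## II. DUOPOLY GAME WITH QUADRATIC PAYOFFS

Player $i\in\{1,2\}$ chooses $\theta_i\in\mathbb R$ and receives
$$J_i(\theta)=\tfrac12\theta^TH^i\theta+(h^i)^T\theta+c_i,$$
where $H^i$ is symmetric and $H^i_{ii}<0$. Let $H$ be the matrix whose $i$-th row is the $i$-th row of $H^i$. It is assumed invertible, so there is a unique Nash equilibrium $\theta^*$, and
$$\partial_iJ_i(\theta^*+x)=(Hx)_i. \tag{1}$$

### A. Extremum Seeking in Continuous Time

The probing frequencies are distinct and rationally related. Write $\omega_i=n_i\omega$ with coprime positive integers $n_1\ne n_2$, so that their common period is $T=2\pi/\omega$. For amplitudes $a_i>0$, put
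$$s_i(t)=\sin\omega_it,\qquad S=[a_1s_1,\ a_2s_2]^T,\qquad a=\sqrt{a_1^2+a_2^2}.$$
The actions are $\theta=\theta^*+x+S$, where $x$ is the estimation error ($\tilde\theta$ in [1]). Player $i$ measures the gradient estimate
$$g_i(t,x)=\frac{2}{a_i}\,s_i(t)\,J_i\big(\theta^*+x+S(t)\big). \tag{2}$$

In [1] the part of (2) that is quadratic in $x$ is discarded. We keep it. That part is $s_i$ times a polynomial in $x$, so the proof of Theorem 1 applies equally without it.

### B. Sample-and-Hold Emulation

With $K=\operatorname{diag}(K_1,K_2)$ and event times $t^i_\kappa$, the closed loop is
$$\dot x=Kv,\qquad v_i(t)=G_i(t^i_\kappa)\quad\text{for }t\in[t^i_\kappa,t^i_{\kappa+1}). \tag{3}$$
In the *actual loop*, $G(t)=g(t,x(t))$. In the *average loop*, $G(t)=Hx(t)$. The latter is the average system of [1], written in the time $t$.

As in [1], the matrix $A:=HK$ is Hurwitz, and $P,Q$ are symmetric positive definite with $A^TP+PA=-Q$. The thresholds $\sigma_i>0$ satisfy
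$$\bar\sigma:=\max\{\sigma_1,\sigma_2\}<\sigma^*:=\frac{\lambda_{\min}(Q)}{2\|PA\|}. \tag{4}$$
This condition is imposed in the proof in [1], although it is not in the statement there. Since $\|Q\|\le2\|PA\|$, we have $\sigma^*\le1$.

## III. DISTRIBUTED EVENT-TRIGGERED ACTIONS

**Definition 1 (Static triggering on a test set).** Given $\Lambda_i\subset[0,\infty)$, set $t^i_0=0$ and
$$t^i_{\kappa+1}=\inf\big\{t\in\Lambda_i:\ t>t^i_\kappa,\ \ |G_i(t^i_\kappa)-G_i(t)|>\sigma_i|G_i(t)|\big\},$$
with $\inf\emptyset=\infty$. Two choices are considered.

1. *Continuous testing:* $\Lambda_i=[0,\infty)$. This gives Definitions 1 and 2 of [1].
2. *Discrete testing:* $\Lambda_i=\{t\ge0:\ \omega_it\equiv0\text{ or }\varphi \pmod\pi\}$, with $\varphi=\pi/r$. If the higher frequency is an odd multiple of the lower one, $r$ is that multiple. Otherwise $r=2$.

Let $[t]_i=\max(\Lambda_i\cap[0,t])$ be the latest test time, so that $[t]_i=t$ under continuous testing. A test either finds the error within the threshold or resets it to zero. Hence
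$$|v_i(t)-G_i([t]_i)|\le\sigma_i|G_i([t]_i)|,\qquad\text{and so}\qquad |v_i(t)|\le2|G_i([t]_i)|. \tag{5}$$

Under continuous testing, events may accumulate. In that case a *trajectory* means any locally absolutely continuous solution of $\dot x=Kv$ that satisfies (5), and estimates are asserted on its interval of existence. This covers the executions of [1] and every continuation that respects the threshold.

In the actual loop under discrete testing, (5) improves to
$$v_i(t)=G_i([t]_i). \tag{6}$$
Indeed, at every second test $s_i=0$, so $G_i=0$ and (5) forces $v_i=0$. At the following test the error is $|G_i|$. Since $\sigma_i<1$, an event occurs unless $G_i=0$, and in both cases $v_i=G_i$.

## IV. CLOSED-LOOP SYSTEM OVER ONE PERIOD

### A. Mean of the Gradient Estimate

Let $\gamma=1$ under continuous testing, and $\gamma=2(1-\varphi/\pi)\sin^2\varphi>0$ under discrete testing. Note that $\gamma=1$ when $r=2$.

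**Lemma 1.** For every fixed $x$,
$$\frac1T\int_0^Tg_i([t]_i,x)\,dt=\gamma\,(Hx)_i.$$

*Proof:* Let $j\neq i$. Expanding (2) in $S$ and using (1) gives
$$g_i=2s_i^2\,(Hx)_i+b\,s_is_j+f,$$
where $b$ does not depend on $t$, and $f$ is an odd polynomial in $(s_1,s_2)$. Under continuous testing, $2s_i^2$, $s_is_j$ and $f$ have means $1$, $0$ and $0$.

Under discrete testing, $g_i$ vanishes at the tests where $s_i=0$. The required mean is therefore $1-\varphi/\pi$ times the mean of $g_i$ over the points $t_l=(\varphi+l\pi)/\omega_i$, $0\le l<2n_i$. At these points $2s_i^2=2\sin^2\varphi$, so it remains to show that $f$ and $s_is_j$ sum to zero.

Modulo $T$, the points $t_l$ are permuted by $t\mapsto-t$ if $r=2$, and by $t\mapsto t+T/2$ if $r$ is odd. In the second case $\{n_1,n_2\}=\{1,r\}$. In both cases the map reverses the signs of $s_1$ and $s_2$, so $\sum_lf(t_l)=0$.

Finally, put $\rho=n_j/n_i$ and $z=-e^{\mathrm i\pi\rho}$. Then
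$$\sum_ls_i(t_l)s_j(t_l)=\sin\varphi\ \operatorname{Im}\Big(e^{\mathrm i\rho\varphi}\sum_{l=0}^{2n_i-1}z^l\Big).$$
Since $z^{2n_i}=1$, the geometric sum vanishes unless $z=1$. If $z=1$, then $\rho$ is an odd integer, so $\rho\varphi=\pi$ and the imaginary part vanishes. $\square$

### B. Perturbed Euler Steps

**Lemma 2.** Let $0<\sigma<\sigma^*$. There are $\mu,C,h_0>0$ and $M_0\ge1$, depending only on $H,K,Q,\sigma$, with the following property. If $0<h\le h_0$, $d\ge0$, and
$$x_{k+1}=x_k+hK(Hx_k+w_k),\qquad\|w_k\|\le\sigma\|Hx_k\|+d \tag{7}$$
for $0\le k<n$, then $\|x_n\|\le M_0e^{-\mu nh}\|x_0\|+Cd$.

*Proof:* Put $|y|_P=(y^TPy)^{1/2}$, $\beta=\lambda_{\min}(Q)-2\sigma\|PA\|>0$ and $\mu=\beta/(4\|P\|)$. If $\|w\|\le\sigma\|y\|$ and $h$ is small, then
$$|y+hA(y+w)|_P^2\le|y|_P^2-h\beta\|y\|^2+4h^2\|P\|\|A\|^2\|y\|^2\le(1-\mu h)^2|y|_P^2 .$$
Split $w_k$ into two vectors of norms at most $\sigma\|Hx_k\|$ and $d$. Taking $y=Hx_k$ gives
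$$|Hx_{k+1}|_P\le(1-\mu h)|Hx_k|_P+h\|P\|^{1/2}\|A\|\,d .$$
Now sum the geometric series, and use that $x\mapsto|Hx|_P$ is a norm. $\square$

## V. STABILITY ANALYSIS

Under discrete testing, items 1, 2 and 4 below give (A), (B) and (C). Items 1 and 3 apply to the unchanged trigger.

**Theorem 1.** Let $HK$ be Hurwitz and $\bar\sigma<\sigma<\sigma^*$. There are $m,M,C>0$, depending only on $H,K,Q,\sigma,n_1,n_2$, with the following property. Fix $a_1,a_2,R>0$ and let
$$B=\sup\{\|g(t,x)\|:\ t\ge0,\ \|x\|\le MR+2\},$$
which does not depend on $\omega$. Then, for all sufficiently large $\omega$:

1. Under either testing, every trajectory of the average loop satisfies $\|x(t)\|\le Me^{-mt}\|x(0)\|$. Since $G=Hx$, the equilibrium $G=0$ is globally exponentially stable.

2. Under discrete testing, the actual loop with $\|\theta(0)-\theta^*\|\le R$ satisfies
$$\|\theta(t)-\theta^*\|\le Me^{-mt}\|\theta(0)-\theta^*\|+a+\mathcal O(1/\omega). \tag{8}$$

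3. Under continuous testing, if $C\bar\sigma B\le1$, every trajectory of the actual loop with $\|\theta(0)-\theta^*\|\le R$ satisfies (8) with $C\bar\sigma B$ added on the right.

4. Under discrete testing, both loops have unique solutions on $[0,\infty)$. Any two distinct event times, of the same or of different players, are at least $\tau^*=\pi/(rn_1n_2\omega)$ apart.

The lower bound on $\omega$ and the constant in $\mathcal O(1/\omega)$ may depend on all the fixed data, including $a_1,a_2,R$. They do not depend on $t$ or on the trajectory.

*Proof:* We first bring both loops into the form (7), and then bound the time between events.

### A. Stability Analysis

Take the constants of Lemma 2, and set $M=2M_0$ and $m=\mu\min\{1,\gamma\}$. Write $x_k=x(kT)$ and let $t\in[kT,(k+1)T)$. Since $kT\in\Lambda_i$, we have $[t]_i\in[kT,t]$.

*Average loop.* Let $N$ be the maximum of $\|Hx\|$ on $[kT,t]$. By (5), $\|v\|\le3N$ on this interval, so $Hx$ stays within $3\|A\|TN$ of $Hx_k$. For small $T$ this gives $N\le2\|Hx_k\|$, and hence
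$$\|Hx(t)-Hx_k\|\le\mathcal O(T)\|Hx_k\|. \tag{9}$$
Applying (9) at the times $[t]_i$ and using (5) again,
$$\|v(t)-Hx_k\|\le(\bar\sigma+\mathcal O(T))\|Hx_k\|\le\sigma\|Hx_k\|.$$
Integrating $\dot x=Kv$ over the period gives (7) with $h=T$ and $d=0$. Lemma 2 and (9) prove item 1.

*Actual loop.* Consider the trajectory up to the first time, if any, at which $\|x\|=MR+2$. On this ball $g$ is bounded by $B$ and is Lipschitz in $x$, uniformly in $t$ and $\omega$. By (5), $|v_i|\le2B$. Therefore
$$x(t)=x_k+\mathcal O(T),\qquad G_i([t]_i)=g_i([t]_i,x_k)+\mathcal O(T).$$
The vector with entries $v_i(t)-G_i([t]_i)$ has norm at most $d_0$. Here $d_0=0$ under discrete testing, by (6), and $d_0=\bar\sigma B$ under continuous testing, by (5).

Integrate $\dot x=Kv$ over the period. Since $g$ and the test sets are $T$-periodic, Lemma 1 gives
$$x_{k+1}=x_k+\gamma TK(Hx_k+w_k),\qquad\|w_k\|\le d_0+\mathcal O(T).$$
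Lemma 2 with $h=\gamma T$ now yields
$$\|x(t)\|\le Me^{-mt}\|x(0)\|+Cd_0+\mathcal O(T). \tag{10}$$
We have $\|x(0)\|=\|\theta(0)-\theta^*\|\le R$ and $Cd_0\le1$. For small $T$, the right side of (10) is thus at most $MR+3/2$. So $\|x\|$ never reaches $MR+2$, and (10) holds along the whole trajectory. Since $\|\theta-\theta^*\|\le\|x\|+a$ and $T=2\pi/\omega$, items 2 and 3 follow.

### B. Avoidance of Zeno Behavior

Under discrete testing, every point of $\Lambda_1\cup\Lambda_2$ is an integer multiple of $\tau^*$. Between consecutive multiples $v$ is constant, so (3) determines $x$ uniquely for all $t\ge0$. This proves item 4. $\square$

*Remark 1.* For $a\le1$ we have $B=\mathcal O(1/\min_ia_i)$. For small $a$, item 3 therefore gives the residual $\mathcal O(a+1/\omega)$ for the unchanged trigger whenever $\bar\sigma=\mathcal O(a\min_ia_i)$.

*Remark 2.* By (6), discrete testing makes the actual loop a periodic sampler. Updates that depend on the state can be kept at the cost of a filter. Let $v=0$ on $[0,T)$, and let player $i$ test at the times $kT$, $k\ge1$, with $G_i$ replaced by its mean over the preceding period. By Lemma 1 this mean is $(Hx_k)_i+\mathcal O(T)$. Thus (7) holds for $k\ge1$ with $h=T$ and $d=\mathcal O(T)$. The same proof gives (8), with events at least $T$ apart.

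## VI. COUNTEREXAMPLES FOR CONTINUOUS TESTING

This section shows why a correction is needed. It is not used in the proof of Theorem 1. Both propositions hold for all $\sigma_1,\sigma_2\in(0,1)$, however small.

**Proposition 1.** Under continuous testing, (C) fails for every $\omega$, as follows.

(a) In the actual loop, if $J_i(\theta(0))\ne0$, then $t^i_\kappa=0$ for all $\kappa$.

(b) In the average loop, if $H^1_{12}\ne0$, there are arbitrarily small initial errors for which infinitely many events occur in bounded time.

*Proof:* (a) We have $G_i(0)=0$ and $G_i(t)\ne0$ for small $t>0$. For these $t$ the error is $|G_i(t)|>\sigma_i|G_i(t)|$. Hence $t^i_1=0$, and the argument repeats.

(b) Since $K$ is invertible, $A_{12}=H^1_{12}K_2\ne0$. Start from $G(0)=[-\varepsilon,\ \operatorname{sgn}A_{12}]^T$, and suppose that each bounded interval contains finitely many events. In a fixed neighborhood of $[0,\ \operatorname{sgn}A_{12}]^T$, the equation $\dot G=Av$ and (5) show that $\dot G$ is bounded and that
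$$\dot G_1\ge(1-\sigma_2)|A_{12}||G_2|-2|A_{11}||G_1|\ge\text{const}>0 .$$
For small $\varepsilon>0$, $G_1$ therefore has a first zero $t^*>0$. The last event of player 1 before $t^*$ stores a value $v_1\ne0$. But (5) gives $|v_1|\le2|G_1(t)|\to0$ as $t\uparrow t^*$, a contradiction. Scaling $G(0)$ does not change the event times, so the initial error can be arbitrarily small. $\square$

The Zeno argument of [1] bounds the time that $\|v-G\|/\|G\|$ needs to rise from $0$ to $\bar\sigma$. That suffices for a joint trigger. An individual player, however, can fire while this ratio is arbitrarily small.

By (a), the actual loop of [1] generally cannot leave $t=0$, so (B) has content only if the trigger is restarted. In a *restarted execution*, after each zero of $G_i$, player $i$ holds $v_i=0$ for a short pause, takes a sample, and then follows Definition 1 until the next zero.

**Proposition 2.** Let $J_1(\theta^*),J_2(\theta^*)>0$, as in the numerical example of [1]. There is $c>0$ with the following property. For all sufficiently small $a$, and then all sufficiently large $\omega$, some restarted execution with $\theta(0)=\theta^*$ reaches $\|\theta-\theta^*\|\ge c$. The pauses can be arbitrarily short.

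*Proof:* Choose $c$ so that $J_1,J_2>0$ for $\|\theta-\theta^*\|\le3c$, and let $a\le c$. It suffices to drive $x$ out of the ball $\|x\|\le2c$. In this ball $G_i$ has the sign of $s_i$, and the events of player $i$ accumulate only at the zeros of $s_i$. The pauses therefore determine the execution. Choose those of player 2 arbitrarily.

Consider one cycle of $s_1$, and let $\alpha$ be the value of $2J_1(\theta)/a_1$ at its start. On either half-cycle, with phase $\psi\in[0,\pi]$,
$$|G_1|=\alpha\,(1+\eta(\psi))\sin\psi .$$
Here $\sup|\eta|$ is as small as we wish if $a$ is small and then $\omega$ is large.

Put $p=1-\sigma_1$ and $q=1/(1+\sigma_1)$. A held magnitude $u$ is replaced when $|G_1|$ rises above $u/p$ or falls below $qu$. Fix $\ell\in(p,1)$ and a large integer $N$, and end the pause when $|G_1|$ first reaches $\alpha\ell p^N$.

For small $\eta$, the held magnitude cannot step down while $\sin\psi$ increases, and cannot step up after a step down. Also, $|G_1|$ exceeds $\alpha\ell$ at $\psi=\pi/2$ and never reaches $\alpha\ell/p$. Hence $|v_1|/\alpha$ takes the successive values
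$$\ell p^N,\ \dots,\ \ell p,\ \ell,\ \ell q,\ \ell q^2,\ \dots$$
As $\sup|\eta|\to0$ and $N\to\infty$, the phases of the upward steps tend to $\arcsin(\ell p^k)$, and those of the downward steps to $\pi-\arcsin(\ell q^{k+1})$. By bounded convergence, $\alpha^{-1}\int_0^\pi|v_1|\,d\psi$ tends to
$$I(\ell)=\ell\Big[\pi-(1-p)\sum_{k\ge0}p^k\arcsin(\ell p^k)-(1-q)\sum_{k\ge0}q^k\arcsin(\ell q^{k+1})\Big].$$

As $\ell\uparrow1$, the term containing $\arcsin\ell$ has unbounded derivative, while the sum of the other terms has bounded derivative. So $I$ is not constant, and we can fix $\ell_+,\ell_-\in(p,1)$ with $\Delta=I(\ell_+)-I(\ell_-)>0$. This choice depends only on $\sigma_1$.

Use $\ell_+$ on the positive half-cycles and $\ell_-$ on the negative ones. For small $\eta$ and all large $N$, each cycle increases $x_1/K_1$ by at least $\alpha\Delta/(2\omega_1)$. Since $\alpha$ has a positive lower bound on the ball, $x$ must leave the ball. $\square$

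Thus the triggering error can have a mean of order $1/a_1$ that persists as $\omega\to\infty$. The averaging step in [1] does not detect this, because it treats the error as frozen over a period.

## VII. CONCLUSIONS

With the trigger of [1] and the threshold bound (4), every trajectory of the average loop decays exponentially. For small enough thresholds, the actual loop is practically stable, with a residual that depends on them. The claimed time between events does not exist, and the claimed residual can fail after restarts. Testing the same inequality four times per dither cycle restores all three conclusions under the original hypotheses, at the price of periodic sampling in the actual loop. All the stability estimates follow from the single recursion (7).

## REFERENCES

[1] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and T. Başar, "Nash equilibrium seeking for noncooperative duopoly games via event-triggered control," arXiv:2404.07287, 2024.

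[2] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and T. Başar, "Distributed event-triggered Nash equilibrium seeking for noncooperative games," arXiv:2505.06691, 2025.

[3] P. Frihauf, M. Krstić, and T. Başar, "Nash equilibrium seeking in noncooperative games," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[5] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and Z.-P. Jiang, "Small-gain analysis of robust event-triggered extremum seeking for scalar maps," arXiv:2611.25161, 2026.

[6] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and Z.-P. Jiang, "Robust event-triggered extremum seeking: A small gain paradigm," arXiv:2612.06890, 2026.

[7] M. Abdelgalil and J. I. Poveda, "On event-triggered extremum seeking via standard and Lie-bracket averaging: A hybrid dynamical systems approach," arXiv:2512.09113, 2025.

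[8] C. De Persis, R. Sailer, and F. Wirth, "On a small-gain approach to distributed event-triggered control," arXiv:1010.6148, 2010.

[9] M. C. F. Donkers and W. P. M. H. Heemels, "Output-based event-triggered control with guaranteed $\mathcal L_\infty$-gain and improved and decentralized event-triggering," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[10] W. P. M. H. Heemels, M. C. F. Donkers, and A. R. Teel, "Periodic event-triggered control for linear systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[11] V. H. P. Rodrigues, T. R. Oliveira, L. Hsu, M. Diagne, and M. Krstić, "Event-triggered and periodic event-triggered extremum seeking control," *Automatica*, vol. 174, 112161, 2025.

[12] J. A. Sanders, F. Verhulst, and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*. Springer, 2007.

[13] J. Kiefer and J. Wolfowitz, "Stochastic estimation of the maximum of a regression function," *Ann. Math. Statist.*, vol. 23, 1952.
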